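\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bmo}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{Every gradient-based loss-balancing rule can fail under Adam}}
\author{Claude}
\date{Autonomous unpublished manuscript}

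\begin{document}
\maketitle

\begin{abstract}
Physics-informed neural networks are commonly trained in two stages per step. A balancing rule computes loss weights from the norms and angles of the gradients, and Adam then processes the weighted gradient. The usual convergence theorems for such rules, including the recent one for conflict-gated gradient scaling (CGGS), omit the second stage. We prove that no continuous rule of this kind has a general small-step convergence guarantee under Adam, unless its weights have fixed ratios. For every other rule we construct smooth, strongly convex losses with a common minimizer on which full-batch training, from an open set of initial points, permanently multiplies every loss by an arbitrarily large factor. The losses can be taken arbitrarily close, in relative terms, to a single quadratic. For CGGS, the cosine between the two gradients can stay above $0.99$ throughout. One problem serves for all momentum parameters $\beta_1,\beta_2$, and the failure occurs whenever the learning rate is below a constant multiple of $1-\beta_2$. This threshold has the right order: at small learning rates above a larger multiple of $1-\beta_2$, runs with bounded gradients converge however the weights vary within fixed bounds.
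\end{abstract}

\section{Introduction}

A physics-informed neural network (PINN) minimizes several losses at once, typically a data misfit and the residual of a differential equation \cite{raissi}. Good weights for these losses are hard to guess, so they are often recomputed during training from the gradients. Learning Rate Annealing (LRA) equalizes gradient magnitudes \cite{wang}. MGDA \cite{desideri}, PCGrad \cite{yu}, Nash-MTL \cite{navon} and ConFIG \cite{config} also use the angles between the gradients.

In their study of epidemiological PINNs, Golooba and Woldegerima \cite{cggs} introduced Conflict-Gated Gradient Scaling (CGGS). It holds the data weight fixed, and it multiplies a magnitude-balanced physics weight by a sigmoid of the cosine similarity. They prove that, with plain gradient steps and unsmoothed weights, the data loss decreases at every step and approaches stationarity at the rate $O(1/T)$. Hu, Ho and Yu \cite{hu} give guarantees of this type for a broad family of rules. Part of the appeal of CGGS is that it is only a scalar weight, so it can be added cheaply to a standard optimizer. In practice that optimizer is Adam \cite{adam}, which raises the question of whether the guarantee survives.

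Several recent papers show that Adam can turn a conflict-free direction into an update that increases one of the losses, and they propose corrections \cite{madam,gum,cautious}. A harmful update does not decide convergence, since training with fixed weights also increases individual losses along the way. One could still hope that a sufficiently mild rule converges under Adam. One could also hope that every reasonable rule converges when the losses are convex and share a minimizer, so that data and physics do not disagree at all.

We show that both hopes are false. The reason is a mismatch of norms. A balancing rule reads Euclidean inner products, which a few large gradient entries can determine. Adam with a small learning rate moves all coordinates at about the same speed, so a large number of tiny entries can determine how the losses change. We use this gap to turn any dependence of the weights on the gradients into a self-sustained oscillation, and then turn the oscillation into steady motion away from the minimizer.

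The paper makes three contributions.
\begin{enumerate}
\item For every continuous rule whose weight ratios are not constant, we construct strongly convex losses with a common minimizer on which Adam raises all losses by any prescribed factor and keeps them there (Theorem~\ref{thm:main}). The result allows exponential smoothing of the weights and decaying learning rates.
\item We deduce an exact classification: the rules that are reliable under Adam are those with fixed ratios (Corollary~\ref{cor:class}). For CGGS, the failure can occur without a single instance of gradient conflict (Corollary~\ref{cor:cggs}).
\item We identify the ratio $\eta/(1-\beta_2)$ as the quantity that governs the failure. Under a gradient bound, a long second-moment memory or the AMSGrad maximum restores convergence for arbitrarily varying weights (Theorem~\ref{thm:repair}).
\end{enumerate}

\section{Mathematical formulation}

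Let $\cL_1,\dots,\cL_m:\R^n\to\R$ be the losses, with $m\ge2$. Write $\bg_i=\nabla\cL_i$, and let $K(\theta)=(\langle\bg_i,\bg_j\rangle)_{i,j}$ be their Gram matrix. It records all gradient norms and all cosine similarities. Unmarked norms are Euclidean.

\subsection{The weighting rule}

A \emph{rule} is a map $K\mapsto\lambda(K)\in\R^m$. We write
\[
\Lambda=\sum_i\lambda_i,\qquad w=\lambda/\Lambda,\qquad
\bd(\theta)=\sum_i\lambda_i(K(\theta))\,\bg_i(\theta).
\]

\begin{definition}[Responsive rule]
Let $\cU$ be a connected open set of positive definite $m\times m$ matrices. A rule is \emph{responsive on $\cU$} if, on $\cU$, the map $\lambda$ is continuous, $\Lambda$ is positive, and $w$ is not constant.
\end{definition}

This is a local condition, and the standard rules satisfy it.
\begin{itemize}
\item \textbf{CGGS and LRA.} Let $S_{cos}=K_{12}/\sqrt{K_{11}K_{22}}$ and let $\sigma$ be the sigmoid. For constants $\kappa>0$ and $\epsilon'\ge0$, CGGS is
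\begin{equation}\label{eq:cggs}
\lambda_1=1,\qquad \lambda_2=\frac{\|\bg_1\|}{\|\bg_2\|+\epsilon'}\,\sigma(\kappa S_{cos}).
\end{equation}
Deleting the sigmoid gives LRA in the Euclidean form used in \cite{cggs}. Both are responsive on every nonempty $\cU$.
\item \textbf{PCGrad.} For two losses, $\lambda_i=1+\max(-K_{12},0)/K_{ii}$. This is responsive on $\{K_{12}<0\}$.
\item \textbf{MGDA, Nash-MTL and ConFIG.} These are continuous near $K=I$. At diagonal $K$, the first has $w_i\propto K_{ii}^{-1}$ and the other two have $w_i\propto K_{ii}^{-1/2}$. Hence they are responsive near $I$.
\end{itemize}

\subsection{The training algorithm}

Fix $\alpha,\beta_1,\beta_2\in[0,1)$, a constant $\epsilon>0$, and initial weights $\hat\lambda_0$. Starting from $\theta_1$ and $\bmo_0=\bv_0=0$, full-batch Adam with the rule $\lambda$ is
\begin{equation}\label{eq:adam}
\begin{aligned}
\hat\lambda_t&=\alpha\hat\lambda_{t-1}+(1-\alpha)\lambda(K(\theta_t)),
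&\bd_t&=\textstyle\sum_i\hat\lambda_{t,i}\,\bg_i(\theta_t),\\
\bmo_t&=\beta_1\bmo_{t-1}+(1-\beta_1)\bd_t,
&\hat\bmo_t&=\bmo_t/(1-\beta_1^t),\\
\bv_t&=\beta_2\bv_{t-1}+(1-\beta_2)\bd_t^2,
&\hat\bv_t&=\bv_t/(1-\beta_2^t),\\
\bp_t&=\hat\bmo_t/(\sqrt{\hat\bv_t}+\epsilon),
&\theta_{t+1}&=\theta_t-\eta_t\bp_t .
\end{aligned}
\end{equation}
Squares, roots and quotients of vectors are taken entrywise. The first line is the weight smoothing used in \cite{wang,cggs}. Setting $\alpha=0$ turns it off.

\subsection{Consistent problems}

We call a problem \emph{consistent} if there are $0<\mu\le L$ such that each $\cL_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and all the losses attain their minimum value $0$ at the same point. We place that point at the origin. It is the only Pareto-stationary point, because $\langle\bg_i(\theta),\theta\rangle\ge\mu\|\theta\|^2$ for every $i$. In particular, the deadlock studied in \cite{cggs} cannot occur.

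An algorithm \emph{solves} a consistent problem if, for every $\theta_1$ and every $\zeta>0$, each sufficiently small constant learning rate produces an iterate with $\|\theta_t\|\le\zeta$. This is a deliberately weak requirement.

\section{Balancing and Adam in isolation}

\subsection{The small-step regime}

At small learning rates Adam is known to behave like sign descent, smoothed by $\epsilon$; see for example \cite{mawue}. We need a version of this fact that is uniform in time and in $\beta_2$. Put $\Psi_\epsilon(\bd)=\bd/(|\bd|+\epsilon)$, entrywise.

\begin{lemma}[Small steps]\label{lem:small}
Let $\Omega$ be a compact set on which the $\bg_i$ and $\lambda\circ K$ are continuous, and fix $\alpha,\beta_1,\epsilon,\hat\lambda_0$. There is a constant $B$, and for each $\zeta>0$ there are $t_0$ and $c_0>0$, all independent of $\beta_2$, with the following property. If $0<\eta_s\le c_0(1-\beta_2)$ for all $s$ and $\theta_1,\dots,\theta_t\in\Omega$, then $\|\bp_t\|\le B$. If also $t\ge t_0$, then
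\[
\|\bp_t-\Psi_\epsilon(\bd(\theta_t))\|\le\zeta .
\]
\end{lemma}

\begin{proof}
The weights $\hat\lambda_s$ are convex combinations of bounded vectors, so $\bd_s$ and $\hat\bmo_s$ are bounded for $s\le t$. The inequality $\|\bp_s\|\le\|\hat\bmo_s\|/\epsilon$ gives $B$.

For $\beta\in\{\alpha,\beta_1,\beta_2\}$, let $\pi_s$ be the probability weights on $\{1,\dots,t\}$ proportional to $\beta^{t-s}$. Since $\sum_s\pi_s(t-s)\le1/(1-\beta)$, we have
\[
\sum_s\pi_s\|\theta_s-\theta_t\|\le Bc_0\,\frac{1-\beta_2}{1-\beta}=O(c_0).
\]
By uniform continuity, every continuous function $f$ on $\Omega$ therefore satisfies $\sum_s\pi_sf(\theta_s)=f(\theta_t)+o(1)$ as $c_0\to0$, uniformly in $t$ and $\beta_2$.

Taking $\beta=\alpha$ and applying this at time $s$ gives $\bd_s=\bd(\theta_s)+o(1)+O(\alpha^s)$. The weights $\pi_s$ are nondecreasing in $s$, so $\sum_s\pi_s\alpha^s\le t^{-1}\sum_s\alpha^s=O(1/t)$. Taking $\beta=\beta_1$ and $\beta=\beta_2$ now gives
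\begin{equation}\label{eq:moments}
\hat\bmo_t=\bd(\theta_t)+o(1)+O(1/t),\qquad
\hat\bv_t=\bd(\theta_t)^2+o(1)+O(1/t).
\end{equation}
The claim follows because $\bp_t$ is a continuous function of $(\hat\bmo_t,\hat\bv_t)$.
\end{proof}

\subsection{Each ingredient converges alone}

\begin{assumption}[Bounded weights]\label{ass:weights}
The weights $\hat\lambda_t$ are nonnegative, and their sums $\Lambda_t$ lie in an interval $[\Lambda_-,\Lambda_+]\subset(0,\infty)$.
\end{assumption}

On a consistent problem, CGGS with $\hat\lambda_0=(1,1)$ satisfies this assumption, since $\|\bg_1\|/\|\bg_2\|\le L/\mu$.

\begin{proposition}[Separate convergence]\label{prop:alone}
Consider a consistent problem.
\begin{enumerate}[(a)]
\item Under Assumption~\ref{ass:weights}, the plain steps $\theta_{t+1}=\theta_t-\eta\bd_t$ converge linearly to $0$ whenever $0<\eta\le\mu/(L^2\Lambda_+)$.
\item Suppose $w\ge0$ is constant, and $\Lambda(K(\theta))$ is positive and continuous for $\theta\ne0$. Then \eqref{eq:adam} solves the problem.
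\end{enumerate}
\end{proposition}

\begin{proof}
(a) Consistency gives
\begin{equation}\label{eq:sector}
\langle\bd_t,\theta_t\rangle\ge\mu\Lambda_t\|\theta_t\|^2,\qquad
\|\bd_t\|\le L\Lambda_t\|\theta_t\|.
\end{equation}
Expanding the square yields $\|\theta_{t+1}\|^2\le(1-\eta\mu\Lambda_-)\|\theta_t\|^2$.

(b) Let $\cL_w=\sum_iw_i\cL_i$ and $\Omega=\{\theta:\|\theta\|\ge\zeta,\ \cL_w(\theta)\le\cL_w(\theta_1)+1\}$. On this compact set the continuous function $\langle\nabla\cL_w,\Psi_\epsilon(\Lambda\nabla\cL_w)\rangle$ is positive, hence at least some $3a>0$. Apply Lemma~\ref{lem:small} with a small tolerance, and let $\eta$ be small. While the iterates remain in $\Omega$, the first $t_0$ steps raise $\cL_w$ by less than $1$ in total, and every later step lowers it by at least $a\eta$. The iterates must therefore leave $\Omega$, and they do so by entering $\{\|\theta\|<\zeta\}$.
\end{proof}

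Any failure on a consistent problem must thus come from the interaction of the two ingredients.

\section{The construction: a ratchet driven by the weights}

Fix a rule that is responsive on $\cU$, and numbers $\delta\in(0,\frac12]$ and $R\ge18$. Fix also a speed bound $C\ge2$. The main theorem uses $C=2$, and larger values are needed only in Remark~\ref{rem:eps}. Finally let $h>0$ be small enough in terms of $C$. Throughout this section, the constants in $O(h)$ depend only on $C$.

The parameters form three blocks.
\begin{itemize}
\item The \textbf{clock} has many coordinates with tiny gradients, so the rule barely sees it. The current weights determine where its first stage moves.
\item The \textbf{display} has few coordinates with large gradients. It determines the Gram matrix, and through it tells the rule the sign of the clock's last stage. This closes a feedback loop.
\item The \textbf{ratchet} has three coordinates. The clock moves it in turn along $(-1,1,1)$, $(1,-1,1)$ and $(1,1,-1)$. These directions sum to $(1,1,1)$, which points up a shallow valley shared by all the losses.
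\end{itemize}

\subsection{The losses}

\textbf{Two responses of the rule.} Since $\cU$ is connected, there is $K_0\in\cU$ such that $w$ is not constant on any neighbourhood of $K_0$. Choose an orthogonal matrix $O$ that maps the nonzero vector $K_0^{1/2}w(K_0)$ to a vector with positive entries. Shrink $\cU$ to a ball around $K_0$ on which $w$ is bounded and, for some $b_0>0$,
\begin{equation}\label{eq:positive}
\Lambda(K)\ge b_0,\qquad OK^{1/2}w(K')\ge b_0\one\quad\text{entrywise, for all }K,K'\in\cU .
\end{equation}

Take $K_\pm\in\cU$ with $w(K_+)\ne w(K_-)$. Both weight vectors sum to $1$, so they are linearly independent. Hence there is $q\in\R^m$ with $\langle q,w(K_\pm)\rangle=\pm1$. For $u\in[-1,1]$ put
\[
\bar K(u)=\tfrac{1+u}2K_++\tfrac{1-u}2K_-,\qquad F(u)=\langle q,w(\bar K(u))\rangle .
\]
We may assume $|F|\le1$. Indeed, replace $K_+$ by the first point of the segment at which $F=1$, and replace $K_-$ by the last earlier point at which $F=-1$.

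\textbf{Variables.} The parameter vector $\theta\in\R^n$, with $n=3N+3m+3$, consists of
\[
(\xi_{k,j})_{k\le3,\,j\le N}\ \ \text{(clock)},\qquad
y=(y_1,y_2,y_3)\in(\R^m)^3\ \ \text{(display)},\qquad
x\in\R^3\ \ \text{(ratchet)}.
\]
The index $k$ is read modulo $3$. Let $\Pi$ be the orthogonal projection of $\R^3$ onto $\one^\perp$. For a small $\rho>0$, define the linear functions
\[
\xi_k=\frac1N\sum_j\xi_{k,j},\qquad \xi=(\xi_1,\xi_2,\xi_3),\qquad z=\Pi x,\qquad r=\rho\,(x_1+x_2+x_3).
\]

\textbf{Clock targets.} Let $s:\R\to[-1,1]$ be smooth, with $s(u)=\sgn u$ for $|u|\ge h$. Set
\[
T_1=F(-s(\xi_3)),\qquad T_2=-s(\xi_1),\qquad T_3=-s(\xi_2).
\]
Then
\begin{equation}\label{eq:targets}
|T_k|\le1,\qquad\text{and}\qquad T_k=-\sgn\xi_{k-1}\ \text{ whenever }|\xi_{k-1}|\ge h .
\end{equation}
The three \emph{phases} of the clock are
\[
\Phi_1=\{\xi_1\ge h,\ \xi_2\le-h\},\quad
\Phi_2=\{\xi_3\ge h,\ \xi_1\le-h\},\quad
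\Phi_3=\{\xi_2\ge h,\ \xi_3\le-h\}.
\]
Put $\varphi_1=\frac\pi8(1+s(\xi_1))(1-s(\xi_2))$ and $\varphi_2=\frac\pi8(1+s(\xi_3))(1-s(\xi_1))$, and let
\[
(\chi_1,\chi_2,\chi_3)=(\sin\varphi_1,\ \cos\varphi_1\sin\varphi_2,\ \cos\varphi_1\cos\varphi_2).
\]
Then $\sum_k\chi_k^2=1$ everywhere, and $\chi_k=1$ on $\Phi_k$.

\textbf{Display gradients.} Let $H(\xi)$ be the $3m\times m$ matrix whose $k$th block is $\chi_k(\xi)\,O\bar K(-s(\xi_3))^{1/2}$, and let $H_i$ be its $i$th column. By construction,
\begin{equation}\label{eq:display}
H^\top H=\bar K(-s(\xi_3)).
\end{equation}

\textbf{Ratchet targets.} Let $\bn_k\in\R^3$ have entry $-1$ in position $k$ and entries $1$ elsewhere. The vector $\Pi\bn_k$ has entry $-\frac43$ in position $k$ and entries $\frac23$ elsewhere. So it has the same signs as $\bn_k$, and $\sum_k\Pi\bn_k=0$. With $\ell=2-\frac1{4C}$, we can therefore define a closed triangle by
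\[
Z_3=0,\qquad Z_k-Z_{k-1}=\ell\,\Pi\bn_k .
\]
Its vertices satisfy $\|Z_k\|_\infty\le\frac83$. Let $\omega:\R\to[-1,1]$ be smooth with $|\omega'|\le4$, equal to $1$ on $(-\infty,R+1]$ and to $-1$ on $[R+2,\infty)$. Set
\[
Z(r,\xi)=\omega(r)\sum_k\chi_k(\xi)^2Z_k .
\]

\textbf{Definition of the losses.} Let $\chi_0$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$. Let $\vartheta$ be smooth and compactly supported, with $\vartheta(u)=u$ on $[-5,5]$. It acts entrywise on vectors. For positive scales $M_0,M_1,M_2,M_3,\nu$, define
\begin{align}
Q&=\frac{M_0}2r^2+\sum_{k=1}^3\frac{M_k}{2N}\sum_{j=1}^N\xi_{k,j}^2+\frac\nu2\|y\|^2+\frac\nu2\|z\|^2,\notag\\
W_i&=-M_1q_i\vartheta(\xi_1)+M_2s(\xi_1)\vartheta(\xi_2)+M_3s(\xi_2)\vartheta(\xi_3)
+\langle H_i,\vartheta(y)\rangle-\nu\langle Z,\vartheta(z)\rangle,\notag\\
\cL_i&=Q+\chi_0(r)\,W_i .\label{eq:losses}
\end{align}
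Since $(r,z)$ determines $x$, we have $Q=\frac12\theta^\top A\theta$ with $A$ positive definite.

The dynamics will take place in the compact set
\[
\Omega=\{\,|\xi_{k,j}|\le4\text{ for all }k,j,\quad \|y\|_\infty\le4,\quad \|z\|_\infty\le4,\quad 1\le r\le R+4\,\}.
\]
Let $\theta^\circ$ be the point with $(\xi_{1,j},\xi_{2,j},\xi_{3,j})=(-\frac12,1,-\frac12)$ for all $j$, with $y=0$ and $z=0$, and with $r=2$. The set of initial points is $U=\{\theta:\|\theta-\theta^\circ\|_\infty<h/4\}$.

\subsubsection{Differentiation from prior art}

\begin{itemize}
\item \textbf{Vs.\ counterexamples for Adam.} Reddi, Kale and Kumar \cite{reddi} make Adam fail on an externally supplied sequence of convex losses with different minimizers. Zhang et al.\ \cite{zhang} point out that this problem is chosen after $(\beta_1,\beta_2)$, and prove convergence results on a fixed problem when $\beta_2$ is large. Our problem is chosen before $(\beta_1,\beta_2)$, and the variation of the objective is generated by the training algorithm itself.
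\item \textbf{Vs.\ sampling bias.} Stochastic sign descent can stall in a narrow valley even when the sampled losses share a minimizer \cite{karimireddy}. Our valley is related to that example. Gradient manipulation can also fail because of mini-batch noise \cite{zhou}. Here all gradients are exact.
\item \textbf{Vs.\ aggregation theory.} Boudou et al.\ \cite{boudou} show that only affine aggregation preserves the monotonicity of convex gradients. On consistent problems this loss of monotonicity does not harm plain steps, by Proposition~\ref{prop:alone}(a).
\item \textbf{Vs.\ update mismatch.} The closest works are \cite{madam,gum,cautious}. They show that Adam need not preserve the conflict-freeness of an update. We prove permanent failure of the whole trajectory, for every responsive rule.
\end{itemize}
The clock is a version of the classical three-stage ring oscillator; compare the switching networks in \cite{glass}.

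\subsubsection{Choice of the scales}

\begin{lemma}[Convexity and signs]\label{lem:scales}
One can choose $\nu,\vartheta,M_3,M_2,M_1,M_0,N$, then $\rho\le h$, and then $\gamma>0$, so that the following hold.
\begin{enumerate}[(i)]
\item $\cL_i=Q$ near the origin, and $(1-\delta)A\preceq\nabla^2\cL_i\preceq(1+\delta)A$ on $\R^n$. Also $Q\le3M_0$ on $U$.
\item $K(\theta)\in\cU$ for all $\theta\in\Omega$.
\item Say that a coordinate \emph{has error $e$} if, whenever $|e|\ge h$, the corresponding entry of $\bd(\theta)$ has the sign of $e$ and modulus at least $\gamma$. On $\Omega$:
\begin{itemize}
\item $\xi_{k,j}$ has error $\xi_{k,j}-T_k$;
\item $x_a$ has error $(z-Z)_a$, for $a=1,2,3$;
\item if $\xi\in\Phi_k$, then all entries of $\bd$ in the block $y_k$ are at least $\gamma$, and each coordinate in the other two display blocks has its own value as error.
\end{itemize}
\end{enumerate}
\end{lemma}

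\begin{proof}
Near $\Omega$ we have $\chi_0=1$, and $\vartheta$ acts as the identity. Differentiating \eqref{eq:losses} there gives
\begin{equation}\label{eq:grads}
\begin{aligned}
N\,\partial_{\xi_{1,j}}\cL_i&=M_1(\xi_{1,j}-q_i)+E_{1,i},\\
N\,\partial_{\xi_{k,j}}\cL_i&=M_k(\xi_{k,j}-T_k)+E_{k,i}\qquad(k=2,3),\\
\nabla_y\cL_i&=H_i+\nu y,\\
\nabla_x\cL_i&=\nu(z-Z)+\rho\bigl(M_0r-\nu\langle\partial_rZ,z\rangle\bigr)\one .
\end{aligned}
\end{equation}
Here $E_{k,i}$ is the derivative, with respect to $\xi_k$, of the terms of $W_i$ that follow the $k$th term. It has a bound on $\Omega$ that does not involve $M_0,\dots,M_k$, $N$ or $\rho$.

\emph{Step 1: $\nu$.} By compactness of the segment, there is $\zeta>0$ such that, for symmetric $K$ and $u\in[-1,1]$,
\begin{equation}\label{eq:tol}
\|K-\bar K(u)\|\le\zeta\quad\Longrightarrow\quad K\in\cU\ \text{ and }\ |\langle q,w(K)\rangle-F(u)|\le h/4 .
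\end{equation}
Choose $\nu\le b_0/8$ so small that, on $\Omega$, the Gram matrix of the vectors $(H_i+\nu y,\ \nu(z-Z))$ is within $\zeta/2$ of $H^\top H$.

\emph{Step 2: $\vartheta$ and the $M_k$.} The function $\cL_i-Q$ depends only on the rescaled variables
\[
X=\bigl(\sqrt{M_0}\,r,\ \sqrt{M_1}\,\xi_1,\ \sqrt{M_2}\,\xi_2,\ \sqrt{M_3}\,\xi_3,\ \sqrt\nu\,y,\ \sqrt\nu\,z\bigr).
\]
Their number does not depend on $N$. They are linear in $\theta$, and $\|X\|^2\le\theta^\top A\theta$ by Jensen's inequality. For the Hessian bound in (i), it therefore suffices to make the Hessian of $\cL_i-Q$ in $X$ have norm at most $\delta$.

Now $\cL_i-Q$ is a finite sum of terms $Mf\,\vartheta(u)$. In each term, $u$ is one of the unscaled variables and $M\in\{M_1,M_2,M_3,\nu\}$ is its scale. The factor $f$ depends only on those of $r,\xi_1,\xi_2,\xi_3$ that precede $u$ in the list. It is already fixed, and it is bounded together with its first two derivatives. (For the display terms, $f$ is an entry of $\chi_0H_i/\nu$.)

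The second derivative of such a term in its own rescaled variable is $f\vartheta''(u)$. We make this as small as we wish by replacing $\vartheta(u)$ with $a\vartheta(u/a)$ for a large $a$. Every other nonzero second derivative is a bounded function times one or two factors $\sqrt{M/M'}$, where $M'$ is the scale of a preceding variable. These are as small as we wish if $M_3,M_2,M_1,M_0$ are chosen large, in this order.

In the same choice we arrange that $|\sum_iw_i(K)E_{k,i}|\le M_kh/4$ on $\Omega$ for all $K\in\cU$. We also arrange that $Q\le3M_0$ on $U$, which is possible because $|r-2|\le0.1$ there. Since $\chi_0$ vanishes near $r=0$, part (i) follows.

\emph{Step 3: $N$ and $\rho$.} By \eqref{eq:grads}, the clock block of $\bg_i$ has $3N$ entries, each at most a fixed constant divided by $N$. Its norm therefore tends to zero as $N\to\infty$. The last term of $\nabla_x\cL_i$ tends to zero as $\rho\to0$. Both limits are uniform on $\Omega$. Using Step 1 and \eqref{eq:display}, choose $N$ and $\rho\le h$ so that
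\[
\|K(\theta)-\bar K(-s(\xi_3))\|\le\zeta\quad\text{on }\Omega,
\]
and so that the entries of that last term have modulus at most $\nu h/2$. Then \eqref{eq:tol} gives (ii), together with $|\langle q,w\rangle-T_1|\le h/4$.

\emph{Step 4: $\gamma$.} Form $\bd=\Lambda\sum_iw_i\bg_i$ from \eqref{eq:grads}, using $\sum_iw_i=1$. Its clock and ratchet entries are
\[
\frac{\Lambda M_k}{N}\,(\xi_{k,j}-T_k+e')\qquad\text{and}\qquad\Lambda\nu\,\bigl((z-Z)_a+e''\bigr),
\]
with $|e'|,|e''|\le h/2$. If $\xi\in\Phi_k$, its entries in the block $y_k$ are at least $\Lambda(b_0-4\nu)\ge\Lambda b_0/2$, by \eqref{eq:positive}. In a block $y_l$ with $l\ne k$ it equals $\Lambda\nu y_l$. Since $\Lambda\ge b_0$, part (iii) holds for a small enough $\gamma$.
\end{proof}

\subsection{Non-convergence analysis}

We analyze all paths that approximately follow the signs of $-\bd$. A Lipschitz path $\theta(\tau)$ in $\Omega$, on a finite or infinite time interval starting at $0$, is \emph{admissible} if $\|\theta(0)-\theta^\circ\|_\infty\le h/2$ and, for almost every $\tau$ and every coordinate $l$,
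\begin{equation}\label{eq:admissible}
|\dot\theta_l|\le C,\qquad\text{and}\qquad|\dot\theta_l+\sgn d_l(\theta)|\le h\ \text{ whenever }|d_l(\theta)|\ge\gamma .
\end{equation}
Here $d_l$ is the $l$th entry of $\bd$. The descriptions below hold for as long as the path is defined.

We use one consequence of \eqref{eq:admissible} repeatedly. Suppose the error of a coordinate is its difference from a constant target. Then the coordinate approaches the target at a speed in $[1-h,1+h]$ until it is within $h$ of it, and afterwards it stays within $h$.

\subsubsection{The clock never stops}

\begin{lemma}[Clock]\label{lem:clock}
Along an admissible path, $|\xi_{k,j}|\le1+h$ for all $k,j$. The vector $\xi$ first stays in $\Phi_3$ for a time $\frac32+O(h)$. It then visits $\Phi_1,\Phi_2,\Phi_3,\Phi_1,\dots$ in this order. Each of these visits lasts $2+O(h)$, and consecutive visits are separated by gaps of length at most $3h$.
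\end{lemma}

\begin{proof}
The first claim follows from $|T_k|\le1$. Put $C_1=2+3C$ and $C_2=2C_1+4$. For an index $k$ and a sign $\varsigma$, write
\[
a_j=\varsigma\,\xi_{k,j},\qquad b_j=\varsigma\,\xi_{k+1,j},\qquad f_j=\varsigma\,\xi_{k+2,j},
\]
and denote the means of these three families by $a,b,f$. Call a time a \emph{checkpoint of type $(k,\varsigma)$} if, for all $j$,
\[
|a_j+\tfrac12|\le C_1h,\qquad|b_j-1|\le h,\qquad|f_j+\tfrac12|\le C_2h .
\]
Time $0$ is a checkpoint of type $(1,+)$. We show that a checkpoint of type $(k,\varsigma)$ is followed, after a time $1+O(h)$, by one of type $(k+1,-\varsigma)$.

Measure time from the given checkpoint. By \eqref{eq:targets}, the targets of $a_j,b_j,f_j$ are $-\sgn f$, $-\sgn a$ and $-\sgn b$, whenever the mean in question has modulus at least $h$. We follow the path for as long as
\begin{equation}\label{eq:boot}
b>h,\qquad f<-h,\qquad\max_ja_j<1-h .
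\end{equation}

Each $a_j$ increases at a rate in $[1-h,1+h]$. Hence $a$ crosses $[-h,h]$ during an interval $[\tau',\tau'']$ of length at most $3h$, where $\tau''=\frac12+O(h)$. At time $\tau''$ we have $a=h$, and any two of the $a_j$ differ by at most $(2C_1+2)h$. So at time $\tau''+\frac12$ we have $|a_j-\frac12|\le C_2h$.

Until time $\tau'$, each $b_j$ has target $1$ and stays within $h$ of it. By the speed bound, $|b_j-1|\le(1+3C)h$ up to time $\tau''$. From then on $b_j$ has target $-1$ and decreases at a rate in $[1-h,1+h]$. So at time $\tau''+\frac12$ we have $|b_j-\frac12|\le C_1h$.

Each $f_j$ has target $-1$ throughout. It comes within $h$ of the target by time $\frac12+O(h)$ and stays there.

Up to time $\tau''+\frac12$, these estimates give $b\ge\frac12-O(h)$, $f\le-\frac12+O(h)$ and $a_j\le\frac12+O(h)$. So \eqref{eq:boot} cannot fail before then. At that time the triple $(-b_j,-f_j,-a_j)$ satisfies the checkpoint inequalities with the same constants, which proves the inductive step.

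Between consecutive checkpoints, exactly one of the three means enters $(-h,h)$, and it crosses that interval once. The first crossing occurs at time $\frac12+O(h)$, and consecutive crossings are $1+O(h)$ apart. The signs of $\xi$ therefore run cyclically through
\[
\underbrace{(-,+,-),\ (+,+,-)}_{\Phi_3},\quad
\underbrace{(+,-,-),\ (+,-,+)}_{\Phi_1},\quad
\underbrace{(-,-,+),\ (-,+,+)}_{\Phi_2}.
\]
The mean that changes sign within a pair does not appear in the definition of that phase. The lemma follows.
\end{proof}

\subsubsection{The ratchet climbs}

\begin{lemma}[Ratchet]\label{lem:ratchet}
Every admissible path remains in the compact set
\[
\Omega'=\{\,|\xi_{k,j}|\le3\text{ for all }k,j,\quad\|y\|_\infty\le3,\quad\|z\|_\infty\le3,\quad\tfrac32\le r\le R+3\,\},
\]
which lies in the interior of $\Omega$. If the path is defined for all times, then $r\ge R$ from some time on.
\end{lemma}

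\begin{proof}
\emph{The display.} Suppose $\|y_k\|_\infty\le h$ at the end of a visit to $\Phi_{k-1}$. During the next visit to $\Phi_k$, each coordinate of $y_k$ has speed at most $1+h$, by Lemma~\ref{lem:scales}(iii). Each gap contributes a displacement $O(h)$. So $\|y_k\|_\infty\le2+O(h)$. The next two visits last $4+O(h)$ in total, and during them $y_k$ has target $0$. Hence $\|y_k\|_\infty\le h$ again at the end of the next visit to $\Phi_{k-1}$. The same argument covers the shorter initial visit. Thus $\|y\|_\infty\le3$ at all times.

\emph{The transverse position.} Put $e=Z-z\in\one^\perp$ and $C_3=6(C+1)$. By Lemma~\ref{lem:scales}(iii), $|\dot x_a-\sgn e_a|\le h$ whenever $|e_a|\ge h$. In all cases, therefore,
\[
e_a\dot x_a\ge(1-h)|e_a|-(C+1)h .
\]
During a visit to $\Phi_k$ we have $Z=\omega(r)Z_k$, and $|\dot r|\le3C\rho$ gives $\dot Z=O(h)$. Since $\langle e,\dot z\rangle=\langle e,\dot x\rangle$, it follows that during a visit
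\begin{equation}\label{eq:track}
\frac{d}{d\tau}\|e\|\le-1+O(h)+\frac{3(C+1)h}{\|e\|}\le-\frac14\qquad\text{whenever }\|e\|\ge C_3h .
\end{equation}

We claim that $\|e\|\le C_3h$ at the end of every visit. For the initial visit this follows from $Z_3=0$ and \eqref{eq:track}. Suppose it holds at the end of a visit to $\Phi_{k-1}$. Measure time from the start of the next visit, and let $\omega_0$ be the value of $\omega(r)$ at that moment. The gap has length $O(h)$, so
\[
e(0)=\omega_0\,\ell\,\Pi\bn_k+O(h).
\]
As long as all entries of $e$ have modulus at least $h$ and have the signs of $\omega_0\bn_k$, we have
\begin{equation}\label{eq:leg}
\dot x=\sgn(\omega_0)\,\bn_k+O(h),\qquad
e(\tau)=\sgn(\omega_0)\,(|\omega_0|\ell-\tau)\,\Pi\bn_k+O(h).
\end{equation}
The entries of $\Pi\bn_k$ have the signs of $\bn_k$ and modulus at least $\frac23$. So \eqref{eq:leg} persists until a time $|\omega_0|\ell-O(h)$, at which $e=O(h)$. If $\omega_0=O(h)$, we take this time to be $0$. By \eqref{eq:track}, after a further time $O(h)$ the bound $\|e\|\le C_3h$ holds and continues to hold. The visit lasts $2+O(h)$ and $\ell=2-\frac1{4C}$, so there is enough time when $h$ is small. This proves the claim.

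It also shows that $z$ stays within $O(h)$ of the segment from $\omega_0Z_{k-1}$ to $\omega_0Z_k$. Hence $\|z\|_\infty\le\frac83+O(h)\le3$.

\emph{The position along the valley.} Consider a visit other than the initial one, together with the gap that follows it, and suppose $\omega_0=1$. The entries of $\bn_k$ sum to $1$. So by \eqref{eq:leg}, the sum $x_1+x_2+x_3$ first gains $\ell-O(h)$. The remaining time is $2-\ell+O(h)$, and during it the sum decreases at a rate of at most $3C$. The net gain is at least
\[
\ell-3C(2-\ell)-O(h)=\tfrac54-\tfrac1{4C}-O(h)\ge1 .
\]
Thus $r$ increases by at least $\rho$ if the visit starts with $r\le R+1$. In the same way, $r$ decreases by at least $\rho$ if the visit starts with $r\ge R+2$. Within any one visit and gap, $r$ varies by at most $9C\rho=O(h)$. Since $r(0)=2+O(h)$, we conclude that $r$ stays in $[2-O(h),\,R+2+O(h)]$. On an infinite path, $r$ eventually stays above $R+1-O(h)$.
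\end{proof}

\subsubsection{The main theorem}

\begin{thm}[Every responsive rule fails under Adam]\label{thm:main}
Let a rule be responsive on $\cU$, and let $\delta\in(0,1)$ and $R>1$. There exist a dimension $n$, a positive definite matrix $A$, losses $\cL_1,\dots,\cL_m\in C^\infty(\R^n)$, a nonempty open set $U$, a compact set $\Omega$ with $0\notin\Omega$, and a number $\epsilon_0>0$, with the following properties.
\begin{enumerate}[(a)]
\item The problem is consistent. More precisely, for every $i$,
\[
\cL_i(0)=0,\qquad\nabla\cL_i(0)=0,\qquad(1-\delta)A\preceq\nabla^2\cL_i\preceq(1+\delta)A\ \text{ on }\R^n .
\]
\item For all $\alpha,\beta_1\in[0,1)$, $\epsilon\in(0,\epsilon_0]$ and $\hat\lambda_0$, there is $c_0>0$ such that the following holds. Let $\beta_2\in[0,1)$ and $\theta_1\in U$, and let the learning rates satisfy
\[
0<\eta_t\le c_0(1-\beta_2),\qquad\sum_t\eta_t=\infty .
\]
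Then the iterates of \eqref{eq:adam} satisfy $\theta_t\in\Omega$ and $K(\theta_t)\in\cU$ for all $t$, and
\[
\liminf_{t\to\infty}\cL_i(\theta_t)\ \ge\ R\,\cL_i(\theta_1)\ >\ 0\qquad\text{for every }i=1,\dots,m .
\]
\end{enumerate}
\end{thm}

\begin{proof}
We may assume $\delta\le\frac12$ and $R\ge18$. Use the losses \eqref{eq:losses} with $C=2$ and the scales of Lemma~\ref{lem:scales}. Part (a) is Lemma~\ref{lem:scales}(i).

Put $\epsilon_0=h\gamma/2$ and let $\epsilon\le\epsilon_0$. Every entry of $\Psi_\epsilon(\bd)$ has modulus at most $1$. The $l$th entry is within $h/2$ of $\sgn d_l$ whenever $|d_l|\ge\gamma$.

Apply Lemma~\ref{lem:small} on $\Omega$ with $\zeta=h/4$, obtaining $B$, $t_0$ and $c_0$. While the iterates lie in $\Omega$, each step has length at most $Bc_0$. Decrease $c_0$ until three conditions hold:
\begin{itemize}
\item $t_0Bc_0\le h/4$;
\item $Bc_0$ is less than the distance from $\Omega'$ to the complement of $\Omega$;
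\item $\Psi_\epsilon\circ\bd$ varies by at most $h/4$ between points of $\Omega$ at distance at most $Bc_0$.
\end{itemize}
By the first condition, $\theta_1,\dots,\theta_{t_0}$ are within $h/2$ of $\theta^\circ$ in the maximum norm. In particular they lie in $\Omega'$.

From $\theta_{t_0}$ on, join consecutive iterates by segments, and traverse the segment from $\theta_t$ to $\theta_{t+1}$ in time $\eta_t$. Suppose this path is admissible up to $\theta_t$. Lemma~\ref{lem:ratchet} gives $\theta_t\in\Omega'$, so the next segment lies in $\Omega$. Its velocity is $-\bp_t$, and $\|\bp_t-\Psi_\epsilon(\bd(\theta))\|\le h/2$ at each of its points $\theta$. Hence \eqref{eq:admissible} holds on that segment too.

By induction the whole path is admissible, and it is defined for all times because $\sum_t\eta_t=\infty$. Therefore $\theta_t\in\Omega$ for all $t$, and $K(\theta_t)\in\cU$ by Lemma~\ref{lem:scales}(ii). By Lemma~\ref{lem:ratchet}, $r\ge R$ for all large $t$.

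Finally, part (a) gives $\frac12Q\le\cL_i\le\frac32Q$. Hence $0<\cL_i(\theta_1)\le\frac92M_0$, while $\cL_i(\theta_t)\ge\frac14M_0R^2$ for large $t$. The ratio is at least $R^2/18\ge R$.
\end{proof}

\begin{remark}[The role of $\epsilon$]\label{rem:eps}
Suppose the weights do not change when all losses are multiplied by the same positive constant. This holds for MGDA, PCGrad, and \eqref{eq:cggs} with $\epsilon'=0$. Such a multiplication then has the same effect on the iterates as dividing $\epsilon$ by that constant. So for these rules the failure occurs at any prescribed value of $\epsilon$.

The learning rate also need not shrink with $\epsilon$. If $\beta_1^2<\beta_2$, the Cauchy--Schwarz inequality gives, for every $\epsilon$,
\[
\|\bp_t\|_\infty^2\le\frac1{(1-\beta_2)(1-\beta_1^2/\beta_2)} .
\]
Fix such a pair, and run the construction with $C^2$ at least this bound. We may then take $B=C\sqrt n$ in Lemma~\ref{lem:small}, so \eqref{eq:moments} holds uniformly in $\epsilon$. On entries with $|d_l|\ge\gamma$, this gives the second condition in \eqref{eq:admissible}. A single $c_0$ then serves for all $\epsilon\in(0,\epsilon_0]$.
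\end{remark}

\begin{remark}[Other optimizers]
The optimizer enters the proof only through \eqref{eq:admissible}. Consider an optimizer that steps along the entrywise sign of $-\bd_t$, or of a fixed exponential average of these vectors. Its coordinate speeds are at most $1$. By the averaging argument in Lemma~\ref{lem:small}, for small steps and $t\ge t_0$ it uses the correct sign wherever $|d_l|\ge\gamma$. The same losses therefore defeat sign descent, with or without momentum.
\end{remark}

\section{Consequences and discussion}

\subsection{Classification of reliable rules}

\begin{corollary}[Only fixed ratios are reliable]\label{cor:class}
Let $\lambda$ be continuous, nonnegative and nonzero on the positive semidefinite matrices with positive diagonal. Fix $\alpha,\beta_1,\beta_2$ and $\hat\lambda_0$. Then \eqref{eq:adam} solves every consistent problem for every $\epsilon>0$ if and only if $w$ is constant.
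\end{corollary}

\begin{proof}
If $w$ is constant, apply Proposition~\ref{prop:alone}(b). Otherwise, by continuity, $w$ is not constant on the positive definite cone, so the rule is responsive there. Theorem~\ref{thm:main} gives a consistent problem on which, for every small constant learning rate, the iterates remain in a fixed compact set that excludes the minimizer.
\end{proof}

No lower bound on the variation of $w$ is needed. Damping a rule, or smoothing its output with any fixed $\alpha<1$, does not make it reliable.

\subsection{Failure in the cooperative regime}

In \cite{cggs}, a cosine similarity near $1$ is read as evidence that the data and physics terms agree and that training is stable. Under Adam this diagnostic can miss the failure entirely.

\begin{corollary}[Failure without conflict]\label{cor:cggs}
For every $R>1$ there is a consistent pair $(\cL_{data},\cL_{phy})$ with the following properties. CGGS with small plain steps converges linearly from every initial point. Adam with any fixed nonnegative weights, not both zero, solves the problem. However, under the conditions of Theorem~\ref{thm:main}(b), CGGS with Adam has $S_{cos}>0.99$ at every iteration, and the limit inferior of each loss is at least $R$ times its initial value.
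\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to \eqref{eq:cggs} with $\cU=\{K\succ0:S_{cos}>0.99\}$, and use Proposition~\ref{prop:alone}.
\end{proof}

\subsection{Restoring convergence}

The ratchet needs Adam to renormalize its coordinates within each phase of the clock. A phase takes on the order of $1/\eta$ iterations, while the second moment remembers about $1/(1-\beta_2)$ iterations. This suggests that a longer memory removes the failure. We prove this under a gradient bound of the kind assumed in \cite{cggs}.

\begin{assumption}[Bounded gradients]\label{ass:grad}
Along the trajectory, $\|\bd_t\|_\infty\le D$.
\end{assumption}

The proof combines a standard change of variables for momentum \cite{ghadimi} with a variable-metric distance argument in the spirit of \cite{combettes,reddi}.

\begin{thm}[Long memory restores convergence]\label{thm:repair}
Consider a consistent problem. Run \eqref{eq:adam} with a constant learning rate $\eta$ and an arbitrary sequence of weights $\hat\lambda_t$, and let Assumptions~\ref{ass:weights} and~\ref{ass:grad} hold. There are positive constants $\eta_*,c_*,C_*$, depending only on $n,\mu,L,\Lambda_\pm,D,\epsilon,\beta_1$, such that for $\eta\le\eta_*$,
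\begin{equation}\label{eq:rate}
\|\theta_t\|^2\le C_*\,t^{C_*}\exp\bigl(-[\,c_*\eta-C_*(1-\beta_2)\,]\,t\bigr)\,\|\theta_1\|^2 .
\end{equation}
In particular, $\theta_t\to0$ geometrically if $(2C_*/c_*)(1-\beta_2)\le\eta\le\eta_*$.

If $\hat\bv_t$ is replaced in $\bp_t$ by $\max_{s\le t}\hat\bv_s$, as in AMSGrad \cite{reddi}, then $\|\theta_t\|^2\le C_*e^{-c_*\eta t}\|\theta_1\|^2$ for every $\beta_2$ and every $\eta\le\eta_*$.
\end{thm}

\begin{proof}
Below, $C'$ denotes constants that depend only on $n,D,\epsilon,\beta_1$. Put $u_t=\eta\bmo_{t-1}$, and let $P_t$ be the diagonal matrix with entries $1/[(1-\beta_1^t)(\sqrt{\hat\bv_t}+\epsilon)]$. These entries lie in $[(D+\epsilon)^{-1},\,((1-\beta_1)\epsilon)^{-1}]$. The iteration reads
\[
u_{t+1}=\beta_1u_t+(1-\beta_1)\eta\bd_t,\qquad\theta_{t+1}=\theta_t-P_tu_{t+1}.
\]
Let $b=\beta_1/(1-\beta_1)$. For a diagonal matrix $P$ with entries in the same interval, define
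\[
V_P(\theta,u)=(\theta-bPu)^\top P^{-1}(\theta-bPu)+\|u\|^2 .
\]
These quadratic forms are positive definite and depend smoothly on $P$, which ranges over a compact convex set. So they are uniformly equivalent to $\|\theta\|^2+\|u\|^2$, and
\begin{equation}\label{eq:change}
V_{P'}\le(1+C'\|P'-P\|)\,V_P .
\end{equation}

\emph{One step in a frozen metric.} With $P=P_t$, direct substitution gives
\[
\theta_{t+1}-bPu_{t+1}=\theta_t-bPu_t-\eta P\bd_t .
\]
By convexity, $\|u_{t+1}\|^2\le\beta_1\|u_t\|^2+\eta^2\|\bd_t\|^2$. Hence
\begin{align*}
V_P(\theta_{t+1},u_{t+1})-V_P(\theta_t,u_t)
&\le-2\eta\langle\theta_t,\bd_t\rangle+2\eta b\langle Pu_t,\bd_t\rangle-(1-\beta_1)\|u_t\|^2+C'\eta^2\|\bd_t\|^2\\
&\le-2\eta\langle\theta_t,\bd_t\rangle-\tfrac{1-\beta_1}2\|u_t\|^2+C'\eta^2\|\bd_t\|^2,
\end{align*}
where the second line uses Young's inequality. Let $\eta\le\eta_*=\min\{1,\mu/(C'L^2\Lambda_+)\}$. By \eqref{eq:sector}, the right side is at most
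\begin{equation}\label{eq:frozen}
-\eta\mu\Lambda_t\|\theta_t\|^2-\tfrac{1-\beta_1}2\|u_t\|^2\ \le\ -c_*\eta\,V_P(\theta_t,u_t).
\end{equation}

\emph{Variation of the metric.} For $t\ge2$ we have $\hat\bv_t=(1-b_t)\hat\bv_{t-1}+b_t\bd_t^2$, where
\[
b_t=\frac{1-\beta_2}{1-\beta_2^t}=(1-\beta_2)+\frac{\beta_2^t}{1+\beta_2+\dots+\beta_2^{t-1}}\le(1-\beta_2)+\frac1t .
\]
Each entry of $\sqrt{\hat\bv_t}$ lies in $[0,D]$ and decreases by at most $Db_t$ at step $t$. Its total variation up to time $t$ is therefore at most $D+2D\sum_{s\le t}b_s$. The factor $(1-\beta_1^t)^{-1}$ is bounded and monotone. It follows that
\[
\sum_{s=2}^t\|P_s-P_{s-1}\|\le C'\bigl(1+\log t+(1-\beta_2)t\bigr).
\]
Alternating \eqref{eq:frozen} and \eqref{eq:change}, starting from $u_1=0$, gives \eqref{eq:rate}. For AMSGrad, the entries of the running maximum are bounded and monotone. The last sum is then at most $C'$, which gives the final claim.
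\end{proof}

\begin{remark}[The threshold has the right order]
Take a rule with nonnegative weights, and a nonzero $\hat\lambda_0\ge0$. On the problem of Theorem~\ref{thm:main}, every run that stays in $\Omega$ satisfies Assumptions~\ref{ass:weights} and~\ref{ass:grad}, with constants independent of $\eta$ and $\beta_2$. Every run from $U$ stays in $\Omega$ when $\eta\le c_0(1-\beta_2)$. No run stays in $\Omega$ when $(2C_*/c_*)(1-\beta_2)\le\eta\le\eta_*$. So the linear dependence on $1-\beta_2$ in Theorem~\ref{thm:main} cannot be improved as $\beta_2\to1$. At fixed $\beta_2$, lowering the learning rate moves training toward the failing regime.
\end{remark}

\begin{remark}[A guarantee without an a priori gradient bound]
Suppose the weights satisfy Assumption~\ref{ass:weights}, and $\bd_t$ is multiplied by $\min(1,D/\|\bd_t\|)$ before it enters AMSGrad. The left side of \eqref{eq:frozen} is still nonpositive, and the metric has bounded total variation. So the iterates are bounded, and the clipping factor is bounded away from zero. Since $\eta_*$ does not depend on $\Lambda_-$, Theorem~\ref{thm:repair} applies. Thus CGGS with clipped AMSGrad and $\eta\le\eta_*$ converges linearly on every consistent problem, from every initial point.
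\end{remark}

\section{Conclusion}

We asked whether the guarantees for gradient-based loss balancing survive when the balanced gradient is passed to Adam. Among continuous nonnegative rules based on gradient norms and angles, a general small-step guarantee holds only when the weight ratios are fixed. Every other rule can drive all the losses upward, even when they are strongly convex, share a minimizer, and are evaluated without noise. A convergence theory for CGGS or its relatives under Adam must therefore restrict the problem further, change how the rule and the optimizer are combined, or let the second-moment memory grow as the learning rate falls. Theorem~\ref{thm:repair} establishes the last option for consistent problems under a gradient bound.

\paragraph{Limitations and future work.}
Theorem~\ref{thm:main} is a worst-case result. Its examples have large dimension and condition number, which we have not optimized, and it does not show that the failure occurs for a particular SEIR model or network architecture. It does not cover rules that use loss values or coordinatewise statistics, such as the original max/mean form of LRA. It also does not cover methods that correct the update after preconditioning, such as \cite{gum}. Our losses are close to a quadratic but are not quadratic, and we leave open whether every responsive rule also fails on a linear least-squares problem.

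\begin{thebibliography}{99}

\bibitem{boudou} T.~Boudou, B.~Le Bars, N.~Gupta and A.~Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.

\bibitem{combettes} P.~L. Combettes and B.~C. V\~u. Variable metric quasi-Fej\'er monotonicity. \emph{Nonlinear Analysis}, 78:17--31, 2013.

\bibitem{desideri} J.-A. D\'esid\'eri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. \emph{Comptes Rendus Math\'ematique}, 350:313--318, 2012.

\bibitem{ghadimi} E.~Ghadimi, H.~R. Feyzmahdavian and M.~Johansson. Global convergence of the heavy-ball method for convex optimization. \emph{European Control Conference}, 2015.

\bibitem{glass} L.~Glass and J.~S. Pasternack. Stable oscillations in mathematical models of biological control systems. \emph{Journal of Mathematical Biology}, 6:207--223, 1978.

\bibitem{cggs} N.~Golooba and W.~A. Woldegerima. Resolving gradient pathology in physics-informed epidemiological models. arXiv:2603.23799, 2026.

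\bibitem{cautious} D.~Hattler, Q.~Liu and N.~Thuerey. Cautious conflict-free inverse gradient methods. arXiv:2610.31855, 2026.

\bibitem{hu} Z.~Hu, K.~Ho and Y.~Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.

\bibitem{karimireddy} S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich and M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019.

\bibitem{adam} D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.

\bibitem{madam} F.~Liu, R.~Saluja, S.~Kwak, R.~Wang, R.~Deng, H.~Kim, J.~C. Paetzold and M.~R. Sabuncu. MAdam: Metric-aware multi-objective Adam. arXiv:2606.03904, 2026.

\bibitem{config} Q.~Liu, M.~Chu and N.~Thuerey. ConFIG: Towards conflict-free training of physics informed neural networks. \emph{ICLR}, 2025.

\bibitem{mawue} C.~Ma, L.~Wu and W.~E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. \emph{Mathematical and Scientific Machine Learning}, 2021.

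\bibitem{navon} A.~Navon, A.~Shamsian, I.~Achituve, H.~Maron, K.~Kawaguchi, G.~Chechik and E.~Fetaya. Multi-task learning as a bargaining game. \emph{ICML}, 2022.

\bibitem{raissi} M.~Raissi, P.~Perdikaris and G.~E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{Journal of Computational Physics}, 378:686--707, 2019.

\bibitem{reddi} S.~J. Reddi, S.~Kale and S.~Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.

\bibitem{wang} S.~Wang, Y.~Teng and P.~Perdikaris. Understanding and mitigating gradient flow pathologies in physics-informed neural networks. \emph{SIAM Journal on Scientific Computing}, 43:A3055--A3081, 2021.

\bibitem{gum} J.~Xiao, X.~Chen, Q.~Wang, M.~Jia, Z.~Lai, D.~Li, J.~Liu and T.~Li. Gradient--update mismatch: Rethinking conflict-free training of physics-informed neural networks. arXiv:2609.01558, 2026.

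\bibitem{yu} T.~Yu, S.~Kumar, A.~Gupta, S.~Levine, K.~Hausman and C.~Finn. Gradient surgery for multi-task learning. \emph{NeurIPS}, 2020.

\bibitem{zhang} Y.~Zhang, C.~Chen, N.~Shi, R.~Sun and Z.-Q. Luo. Adam can converge without any modification on update rules. \emph{NeurIPS}, 2022.

\bibitem{zhou} S.~Zhou, W.~Zhang, J.~Jiang, W.~Zhong, J.~Gu and W.~Zhu. On the convergence of stochastic multi-objective gradient manipulation and beyond. \emph{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
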